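# Divergence of the Fletcher–Reeves method with constant stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai proved that the Polak–Ribière–Polyak method converges with any constant stepsize $\eta\le 1/(4L)$ if the objective is bounded below and has an $L$-Lipschitz gradient. He left the Fletcher–Reeves method open. We show that no such theorem holds for the latter, even locally. For any $\eta,L>0$ and $\kappa>1$, we construct a strongly convex $C^2$ function of two variables, with $L$-Lipschitz gradient and condition number at most $\kappa$, on which the unrestarted method diverges from every starting point except the minimizer. The function can be made $C^\infty$ if an arbitrarily small ball of starting points is excluded. We also consider periodic restarts. For possibly nonconvex functions that are bounded below and have an $L$-Lipschitz gradient, the longest period that guarantees convergence is $\pi/(2\sqrt{\eta L})+O(\log(1/(\eta L)))$ as $\eta L\to0$.

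**Keywords:** unconstrained optimization; conjugate gradient method; constant stepsize; counter-example; restart

**AMS Classifications:** 65K05; 90C25; 90C30

## 1. Introduction

Let $f$ be a differentiable function on $R^n$ that is to be minimized, and write $g_k=\nabla f(x_k)$. The Fletcher–Reeves (FR) method [4] with a constant stepsize $\eta>0$ is

$$x_{k+1}=x_k+\eta d_k, \tag{1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,d_k. \tag{2}$$

It stops if a gradient vanishes. Otherwise, the least that one asks of it is

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

With line searches, the FR method has a better global theory than the Polak–Ribière–Polyak (PRP) method. It satisfies (3) under exact and suitable inexact searches [1,3,9], whereas PRP can cycle under exact searches [9]. Sun and Zhang [11] proved that FR also converges with stepsizes proportional to $|g_k^Td_k|/\|d_k\|^2$.

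Constant stepsizes were studied by Dai [2], for functions that are bounded below and have an $L$-Lipschitz gradient. He showed that PRP converges for $\eta\le1/(4L)$, that this bound is sharp, and that two methods of shortest residuals converge for $\eta<2/L$. The fastest method in his experiment, however, was FR. He obtained no result for it, or for the variant SDFR that alternates steepest descent and FR directions.

Wang and Ye [12] later proposed (1)–(2) as an adaptive momentum rule for training neural networks, and Hu et al. [6] applied it to sparse recovery. Their estimates concern quadratics or, for strongly convex functions, a finite number of steps that depends on the stepsize. To our knowledge, it has not been decided whether a small enough constant stepsize ensures (3).

We show that it does not. The counter-example is given in polar coordinates by

$$f(r,\theta)=r^2\left[\tfrac12+a(r)\cos\big(\nu(\theta+\log r)\big)\right],\qquad \nu=\left\lceil 4.3/\sqrt\eta\,\right\rceil, \tag{4}$$

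where $\eta$ is small and the amplitude $a(r)>0$ is small and constant or slowly varying. Its Hessian can be made as close to the identity as we wish. Nevertheless, the FR method diverges from **every** $x_1\neq0$.

The reason is that, on $\|x\|^2/2$, the method conserves an angular momentum and has no means of damping it. The spiral ripple in (4) makes this quantity drift in one direction, whatever the starting point. Once it has passed $\eta^{-1/2}$, the iteration blows up.

Strongly convex counter-examples are known for the heavy-ball method [5,7]. For the DFP method there is a recent one whose Hessian is close to the identity [8]. Those constructions are built around a particular cycle or sequence. Here all trajectories have to be controlled at once, and we use the classical method of averaging [10] for this purpose.

The counter-example is analysed in Section 2. In Section 3 we determine, up to a logarithmic term, how often the method must be restarted. This includes a convergence theorem for SDFR. Section 4 illustrates these bounds, and Section 5 discusses what remains open.

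## 2. Divergence of FR method with constant stepsizes

We begin with a test for divergence that holds in any dimension.

**Lemma 2.1** *Suppose that $f$ is $\gamma$-strongly convex and $\eta\gamma\le1$. If the method (1)–(2) has $\eta\gamma\|d_K\|\ge4\|g_K\|>0$ for some $K$, then*

$$\|g_{K+j+1}\|\ge 2^{2^j}\|g_{K+j}\|\quad\text{for all } j\ge0. \tag{5}$$

*Proof* Let $\xi_k=\|d_k\|/\|g_k\|$ and $b_k=\eta\gamma\xi_k/2$. Assume that $b_k\ge2$, so that $\xi_k\ge4$. Strong convexity gives

$$g_{k+1}^Td_k\ge g_k^Td_k+\eta\gamma\|d_k\|^2\ge(2b_k-1)\|g_k\|\|d_k\|.$$

Hence $\|g_{k+1}\|\ge b_k\|g_k\|$. By (2), we also have

$$\xi_{k+1}\ge\frac{g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2}\ge-1+(2b_k-1)\xi_k\ge b_k\xi_k.$$

Thus $b_{k+1}\ge b_k^2$, and (5) follows by induction. ∎

We now take $f$ to be the function (4), with $f(0)=0$ and $\eta\le1/64$.

**Assumption 2.2** *The amplitude $a:(0,\infty)\to(0,\bar\varepsilon]$ is infinitely differentiable, $\bar\varepsilon\le1$, and $|ra'(r)|+|r^2a''(r)|\le6a(r)^3$.*

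Two amplitudes that satisfy this assumption are

$$a(r)\equiv\bar\varepsilon\qquad\text{and}\qquad a(r)=\big(\bar\varepsilon^{-2}+\log(1+r^{-2})\big)^{-1/2}. \tag{6}$$

Differentiation of (4) shows that $f\in C^1(R^2)$ and that, for an absolute constant $C_0$,

$$\|\nabla^2f(x)-I\|\le C_0\nu^2a(\|x\|),\qquad x\ne0. \tag{7}$$

We always take $\bar\varepsilon$ so small that the right-hand side is at most $1/4$. Then Lemma 2.1 applies with $\gamma=1/2$.

Identify $R^2$ with the complex plane, and let $\varphi=\nu(\theta+\log r)$. The gradient is $\nabla f(x)=G(x)x$, where $|G-1|\le1/4$ and

$$G=1+a(P+iQ)+ra'\cos\varphi,\qquad P=2\cos\varphi-\nu\sin\varphi,\qquad Q=-\nu\sin\varphi. \tag{8}$$

As is usual in analyses of the FR method, we divide $d_k$ by $\|g_k\|^2$. Define

$$p_k=-\frac{d_k}{\|g_k\|^2},\qquad \zeta_k=p_k\bar x_k=t_k+i\ell_k,\qquad G_k=G(x_k),\qquad\varepsilon_k=a(|x_k|).$$

The number $\ell_k$ is the angular momentum mentioned in Section 1.

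**Lemma 2.3** *As long as the iterates are nonzero, we have $\zeta_1=1/\bar G_1$ and*

$$x_{k+1}=x_k\big(1-\eta|G_k|^2\zeta_k\big),\qquad \zeta_{k+1}=\zeta_k-\eta|G_k|^2|\zeta_k|^2+\frac1{\bar G_{k+1}}. \tag{9}$$

*Proof* The first relation is (1), because $d_k=-|G_k|^2x_k\bar x_kp_k$. By (2), $p_1=1/\bar g_1$ and $p_{k+1}=p_k+1/\bar g_{k+1}$. Multiplication by $\bar x_1$ and $\bar x_{k+1}$, respectively, gives the other two relations. ∎

Put

$$R=\eta^{-1/2}\ge8,\qquad v(\zeta)=1-\eta|\zeta|^2,\qquad\Phi(\zeta)=\zeta+v(\zeta).$$

By (9), $x_{k+1}\ne0$ whenever $t_k\le2R$. Without the ripple we would have $\zeta_{k+1}=\Phi(\zeta_k)$. The map $\Phi$ preserves $\ell$ and fixes every point of the arc

$$\Gamma=\{Re^{i\alpha}:0\le\alpha\le\pi/2\}.$$

The next lemma shows that the ripple prevents $\zeta_k$ from resting near this arc. For $\zeta=t+i\ell$, $\delta=1/20$ and $0<\sigma\le1$, let

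$$H(\zeta)=\ell+\delta t\left(1-\tfrac13\eta t^2-\eta\ell^2\right)=\ell+\delta t\left(v+\tfrac23\eta t^2\right), \tag{10}$$

$$\mathcal N=\{\zeta:\ |v(\zeta)|\le\sigma,\ t\ge-\sigma,\ \ell\ge-\sigma\}.$$

The compact set $\mathcal N$ shrinks to $\Gamma$ as $\sigma\to0$. If $\zeta_k\in\mathcal N$, then $|\zeta_k|\le2R$, and so $1/2\le|x_{k+1}/x_k|\le3/2$. Assumption 2.2 then gives

$$|\varepsilon_{k+1}^{-2}-\varepsilon_k^{-2}|\le12. \tag{11}$$

**Lemma 2.4** *There is an absolute constant $\eta_0\in(0,1/64]$ such that, for each $\eta\le\eta_0$, there are positive numbers $\sigma,c,C$ with the following property. If Assumption 2.2 holds with $\bar\varepsilon$ small enough, then there is a function $\mathcal H(x,\zeta)$ for which $\zeta_k\in\mathcal N$ implies*

$$\mathcal H(x_{k+1},\zeta_{k+1})\ge\mathcal H(x_k,\zeta_k)+c\,\varepsilon_k^2, \tag{12}$$

$$|\mathcal H(x_j,\zeta_j)-H(\zeta_j)|\le C\bar\varepsilon,\qquad j=k,k+1. \tag{13}$$

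*Proof* We first describe how the phase $\varphi$ advances. Define

$$\Omega(\zeta)=-\nu\big[\log|1-\eta\zeta|+\arg(1-\eta\zeta)\big],\qquad \Lambda=t\,\Omega_t+\ell\,\Omega_\ell,$$

where the subscripts denote partial derivatives. As $\eta\to0$, we have, uniformly for $\zeta=Re^{i\alpha}\in\Gamma$,

$$\Omega\to\omega,\qquad\Lambda\to\omega,\qquad|\nabla\Omega|=O(1/\nu),\qquad\text{where }\ \omega=4.3(\cos\alpha+\sin\alpha). \tag{14}$$

Note that $\omega\in[4.3,\,6.09]\subset(\pi,2\pi)$. For small $\eta$, we may therefore work in a compact neighbourhood of $\Gamma$ on which $\pi<\Omega<2\pi$. If $\sigma$ and $\bar\varepsilon$ are small, this neighbourhood contains both $\zeta_k$ and $\zeta_{k+1}$.

We omit the index $k$ and write $+$ for $k+1$. The symbol $O_j$ stands for a term bounded by $C(\varepsilon+|v|)^j$, where $C$ depends only on $\eta$. By (8), (9) and (11), we have $\varepsilon_+=\varepsilon+O_3$ and

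$$\begin{aligned}
\varphi_+&=\varphi-\Omega(|G|^2\zeta)=\varphi-\Omega-2\varepsilon\Lambda P+O_2,\\
\zeta_+&=\zeta+v+\varepsilon Z+O_2,\\
\operatorname{Im}(1/\bar G)&=\varepsilon Q-2\varepsilon^2PQ+O_3,
\end{aligned} \tag{15}$$

where $\Omega=\Omega(\zeta)$ and

$$Z=Z_1+iZ_2=-2\eta|\zeta|^2P(\varphi)-P(\varphi-\Omega)+iQ(\varphi-\Omega).$$

*Step 1: removing the oscillations of $\ell$.* The function

$$A(\varphi,\zeta)=\frac{\nu\cos(\varphi+\Omega/2)}{2\sin(\Omega/2)}$$

satisfies $A(\varphi-\Omega,\zeta)-A(\varphi,\zeta)=-Q(\varphi)$. Let $W^0=\ell-\operatorname{Im}(1/\bar G)+\varepsilon A$. By (9), $\ell_+-\operatorname{Im}(1/\bar G_+)=\ell$. Hence (15) and Taylor's formula give

$$W^0_+-W^0=\varepsilon vA_t+\varepsilon^2E+O_3,\qquad E=-2PQ-2\Lambda PA_\varphi+A_tZ_1+A_\ell Z_2.$$

Here and below, the partial derivatives of $A$ are evaluated at $(\varphi-\Omega,\zeta)$.

As a function of $\varphi$, $E$ is a linear combination of $1$, $\cos2\varphi$ and $\sin2\varphi$. Let $D(\zeta)$ be its mean value. Since $e^{2i\Omega}\ne1$, the equation

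$$B(\varphi-\Omega,\zeta)-B(\varphi,\zeta)=D-E$$

has a smooth solution $B$, obtained by dividing the two Fourier coefficients of $D-E$ by $e^{\mp2i\Omega}-1$. The quantity $W=W^0+\varepsilon^2B$ therefore satisfies

$$W=\ell+\varepsilon(A-Q)+O(\varepsilon^2),\qquad W_+-W=\varepsilon vA_t+\varepsilon^2D+O_3. \tag{16}$$

*Step 2: the sign of the drift.* We have

$$A_\varphi=\frac\nu2\left(\cos\varphi-\cot\frac\Omega2\,\sin\varphi\right).$$

So $PQ$ has mean $\nu^2/2$, and $PA_\varphi$ has mean $\nu/2+(\nu^2/4)\cot(\Omega/2)$. By (14), the following estimates hold uniformly on $\Gamma$ as $\eta\to0$:

$$A,\ Q,\ Z=O(\nu),\qquad A_t,\ A_\ell=O(1),\qquad|Z_1|\le(3+o(1))\nu. \tag{17}$$

Consequently,

$$\frac D{\nu^2}\to-1-\frac\omega2\cot\frac\omega2=-1+\frac\omega2\tan\frac{\omega-\pi}2\ \ge\ -1+2.15\times0.57>\frac15. \tag{18}$$

*Step 3: the function $\mathcal H$.* Let $\mathcal H=H(t+iW)$. Then (13) follows from (16). We have

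$$H_t=\delta v,\qquad H_{tt}=-2\delta\eta t,\qquad H_\ell=1-2\delta\eta t\ell.$$

Expanding about $t+iW$ and using (15) and (16), we obtain

$$\begin{aligned}
\mathcal H_+-\mathcal H={}&\delta\big[v-2\eta\ell\varepsilon(A-Q)\big](v+\varepsilon Z_1)-\delta\eta t\,(v+\varepsilon Z_1)^2\\
&+(1-2\delta\eta t\ell)(\varepsilon vA_t+\varepsilon^2D)+O_3.
\end{aligned} \tag{19}$$

Regard the explicit terms as a quadratic form in two independent variables $v$ and $e=\nu\varepsilon$, with coefficients that depend continuously on $(\varphi,\zeta)$. On $\Gamma$ we have $0\le\eta t,\eta\ell\le\sqrt\eta$ and $0\le2\eta t\ell\le1$. By (17) and (18), for $\zeta\in\Gamma$ the form is at least

$$\delta v^2-3\delta|ve|+\tfrac15(1-\delta)e^2-o(1)(v^2+e^2)\qquad(\eta\to0).$$

The first three terms equal $(v^2-3|ve|+3.8e^2)/20$, which is positive unless $v=e=0$. We can thus choose $\eta_0$ so that the form is positive definite on $\Gamma$ for every $\eta\le\eta_0$.

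Now fix such an $\eta$. By compactness, the form is uniformly positive definite for all $\varphi$ and all $\zeta$ near $\Gamma$. If $\sigma$ and $\bar\varepsilon$ are small, it dominates the term $O_3$ in (19). This proves (12). ∎

The constant $4.3$ was chosen for (14) and (18). Along the whole arc, it keeps the phase advance below the resonance at $2\pi$, but large enough for the drift to be positive. It remains to see how the iterates leave $\mathcal N$.

**Theorem 2.5** *Let $0<\eta\le\eta_0$. There is $\varepsilon^*>0$, depending only on $\eta$, with the following property. If $f$ is given by (4) and Assumption 2.2 holds with $\bar\varepsilon\le\varepsilon^*$, then for every $x_1\ne0$ the FR method (1)–(2) never stops and satisfies (5) for some $K$. In particular, $\|g_k\|\to\infty$ doubly exponentially.*

*Proof* Suppose not. Then there is a sequence of runs, with $\bar\varepsilon\to0$, in which the hypothesis of Lemma 2.1 with $\gamma=1/2$ never holds. All limits below are taken along subsequences of these runs.

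Since $|\zeta_k|=\|d_k\|/(|G_k|\|g_k\|)$, each run has $|\zeta_k|\le11/\eta$ throughout. Whenever $t_k\le2R$, the run continues, and (9) gives, uniformly in $k$,

$$\zeta_{k+1}=\Phi(\zeta_k)+o(1). \tag{20}$$

(a) *No limit of points $\zeta_k$ has both $t<0$ and $v<0$.* The iterates of $\Phi$ move such a point to the left by increasing amounts, so they tend to infinity. By (20), the bound $11/\eta$ would be violated after a fixed number of steps.

(b) *The runs enter and leave $\mathcal N$.* We have $\zeta_1\to1$. The real map $t\mapsto t+1-\eta t^2$ is increasing on $[0,R]$, and its iterates starting from $1$ increase to $R$. Fix $K$ such that $\zeta^*=\Phi^{K-1}(1)$ is interior to $\mathcal N$ and

$$H(\zeta^*)>H(R)-\sigma. \tag{21}$$

By (20), $\zeta_K\to\zeta^*$, so we may assume that $\zeta_K\in\mathcal N$.

If a run stayed in $\mathcal N$ from then on, (11) would give $\sum\varepsilon_k^2=\infty$. This contradicts (12) and (13), since $H$ is bounded on $\mathcal N$. Let $K'>K$, which depends on the run, be the first index with $\zeta_{K'}\notin\mathcal N$. Lemma 2.4 gives

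$$H(\zeta_{k'})\ge H(\zeta_k)-2C\bar\varepsilon\qquad\text{for }K\le k\le k'\le K'. \tag{22}$$

(c) *Every limit of points $\zeta_{k'}$ with $K\le k'\le K'$ has $t\ge0$.* Assume that such a limit $\tilde\zeta$ has $\tilde t<0$. Then there are indices $k\in[K,k')$ with $t_k\ge0>t_{k+1}$.

By (20), a limit $\zeta\in\mathcal N$ of these $\zeta_k$ satisfies $0\le t\le b\le1$, where $b=-v(\zeta)$. Hence

$$\eta\ell^2=1+b-\eta t^2\ge1+b/2.$$

As $\ell\ge-1$, this implies $\ell\ge R(1+b/5)$. Then (10) gives $H(\zeta)\ge R+b/5-\delta b^2\ge R$, and (22) yields $H(\tilde\zeta)\ge R$.

On the other hand, $v(\tilde\zeta)\ge0$ by (a). Since $\tilde t<0$, (10) gives $H(\tilde\zeta)<\tilde\ell\le R$, a contradiction.

(d) Finally, let $\zeta_{K'-1}\to\zeta\in\mathcal N$. Then $\zeta_{K'}\to\zeta'=\Phi(\zeta)$, and $\zeta'$ is not interior to $\mathcal N$. By (c), both $t$ and $t'=t+v(\zeta)$ are nonnegative. We have

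$$v(\zeta')=v(\zeta)\big[1-\eta(t+t')\big].$$

If $v(\zeta)\ne0$, then $0<\eta(t+t')<1$. So $|v(\zeta')|<\sigma$ in every case.

Moreover, $t(1-\eta t^2/3)$ attains its maximum over $t\ge0$ at $t=R$. Therefore $H(\zeta')\le\ell'+H(R)$. Together with (21) and (22), this gives $\ell'>-\sigma$. Thus $\zeta'$ is interior to $\mathcal N$, and this contradiction completes the proof. ∎

A change of scale now gives the result for arbitrary stepsizes.

**Theorem 2.6** *Let $\eta,L,\rho>0$ and $\kappa>1$. There are $\lambda\in(0,L/\kappa]$ and functions $f_1\in C^2(R^2)$, $f_2\in C^\infty(R^2)$, both minimized at $0$ and satisfying $\lambda I\preceq\nabla^2f_i\preceq\kappa\lambda I$, such that:*

(i) *on $f_1$, the FR method (1)–(2) has $\|g_k\|\to\infty$ for every $x_1\ne0$;*

(ii) *on $f_2$, it has $\|g_k\|\to\infty$ whenever $\|x_1\|\ge\rho$. This remains true if it is restarted every $m$ steps, for all sufficiently large $m$.*

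*Proof* Multiplying $f$ by a positive constant and dividing the stepsize by that constant does not change the iterates. Let $\eta'=\min\{\eta_0,\eta L/\sqrt\kappa\}$. It suffices to give examples for the stepsize $\eta'$ whose Hessian eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and then to multiply them by $\eta'/\eta$.

(i) Use the second amplitude in (6), with $\bar\varepsilon$ small. It tends to zero with $r$, so (7) shows that $f$ is $C^2$ at the origin as well. The claim follows from (7) and Theorem 2.5.

(ii) Use a small constant amplitude. From each point of the unit circle, the method reaches the hypothesis of Lemma 2.1, and one step later that hypothesis holds strictly. It then holds at the same index for all nearby starting points. By (5) and compactness, there is $c_1>0$ such that

$$\|x_k\|\ge c_12^k\|x_1\|\qquad\text{for all }k\ge1 \tag{23}$$

whenever $\|x_1\|=1$.

For $s>0$ and $w=se^{-i\log s}$, we have $\nabla f(wx)=w\nabla f(x)$. The method therefore commutes with multiplication by $w$, and (23) holds for all $x_1\ne0$.

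Let $\chi$ be a smooth function that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Replace the amplitude by $\bar\varepsilon\chi(r/(c_1\rho))$. The new function is $C^\infty$, and its Hessian differs from $I$ by at most an absolute constant times $\nu^2\bar\varepsilon$. By (23), runs with $\|x_1\|\ge\rho$ are unaffected. If $c_12^m\ge1$, then (23) can be applied to each cycle of the restarted method, and the norm of the restart point at least doubles in each cycle. ∎

## 3. Convergence of restarted FR method with constant stepsizes

The FR method with restart period $m$ replaces (2) by $d_k=-g_k$ whenever $k\equiv1\pmod m$. The case $m=2$ is SDFR. In this section $\mu=\eta L$, and convexity is not required.

**Assumption 3.1** *The function $f$ is bounded below on $R^n$, and $\nabla f$ is $L$-Lipschitz on $R^n$.*

Let $z_k$ be the complex number determined by

$$\operatorname{Re}z_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad|z_k|=\frac{\|d_k\|}{\|g_k\|},\qquad\operatorname{Im}z_k\ge0.$$

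At a restart, $z_k=1$. If $d_k\neq0$, then $\operatorname{Re}(1/z_k)=-g_k^Td_k/\|d_k\|^2$, and Assumption 3.1 implies

$$f(x_{k+1})-f(x_k)\le-\eta\|d_k\|^2\big(\operatorname{Re}(1/z_k)-\mu/2\big). \tag{24}$$

**Lemma 3.2** *Under Assumption 3.1, every direction $d_{k+1}$ given by (2) satisfies*

$$|z_{k+1}-1-z_k|\le\mu|z_k|^2. \tag{25}$$

*Proof* Let $p_k=-d_k/\|g_k\|^2$. For a vector $g$, put $F(g)=g^Tp_k+i\|p_k\|\|g^\perp\|$, where $g^\perp$ is the component of $g$ orthogonal to $p_k$. The map $F$ is $\|p_k\|$-Lipschitz, and $z_k=F(g_k)$.

The imaginary part of $F(g)$ is the area spanned by $g$ and $p_k$. Since $p_{k+1}=p_k+g_{k+1}/\|g_{k+1}\|^2$, it follows that $z_{k+1}=1+F(g_{k+1})$. Finally, $\|p_k\|\|g_{k+1}-g_k\|\le\mu|z_k|^2$. ∎

We shall use the following fact. If $\operatorname{Re}w>s\ge0$, then $z\mapsto1/z$ maps the disc $|z-w|\le s$ onto the disc with centre $\bar w/(|w|^2-s^2)$ and radius $s/(|w|^2-s^2)$. On the first disc, therefore,

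$$\operatorname{Re}\frac1z\ge\frac{\operatorname{Re}w-s}{|w|^2-s^2}. \tag{26}$$

**Theorem 3.3** *Let Assumption 3.1 hold, and let the FR method with constant stepsize be restarted with period $m$. If*

$$\mu\le4\sin^2\frac{\pi}{4(m+1)}, \tag{27}$$

*then $\sum_k\|g_k\|^2<\infty$. For $m=2$, the condition $\mu\le\sqrt3-1$ suffices.*

*Proof* Write $\mu=2(1-\cos\vartheta)$, where $0<(m+1)\vartheta\le\pi/2$. Define

$$Y_k=\frac{\sin(k+1)\vartheta}{\sin k\vartheta}-1=\sin\vartheta\cot k\vartheta-\frac\mu2.$$

Then $Y_1=1-\mu$ and $Y_{k+1}=Y_k/(1+Y_k)-\mu$. For $k\le m$ we have $\sin\vartheta\cot k\vartheta\ge\sin\vartheta\tan\vartheta\ge\mu$, and so $Y_k\ge\mu/2$.

We claim that $\operatorname{Re}(1/z_k)\ge Y_k$ for $k\le m$. This is clear for $k=1$. If it holds for some $k<m$, then $z_k$ lies in the disc with diameter $[0,1/Y_k]$. Hence $w=1+z_k$ lies in the disc with diameter $[0,1+1/Y_k]$, which means that

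$$\operatorname{Re}(1/w)\ge Y_{k+1}+\mu.$$

Also $|z_k|\le|w|$. Applying (25) and (26) with $s=\mu|w|^2$, we get

$$\operatorname{Re}(1/z_{k+1})\ge\operatorname{Re}(1/w)-\mu\ge Y_{k+1},$$

which proves the claim.

The same argument applies in every cycle, so $\operatorname{Re}(1/z_k)\ge\mu/2$ for all $k$. This also holds if $m=2$ and $\mu\le\sqrt3-1$, because (25) and (26) then give $\operatorname{Re}(1/z_2)\ge1/(2+\mu)\ge\mu/2$.

By (24), $f$ never increases, and at each restart it falls by at least $\eta(1-\mu/2)\|g_k\|^2$. The squared gradient norms at the restarts are thus summable. Moreover, $|z_k|\le2/\mu$ gives $\|g_{k+1}\|\le3\|g_k\|$, so the whole series converges. ∎

The constant in (27) is asymptotically the best possible. The example below starts on a concave parabola, as does Dai's example for PRP [2].

**Theorem 3.4** *Let $\eta,L>0$, and suppose that*

$$m\ge\frac{\pi}{2\arctan\sqrt\mu}+\log\Big(1+\frac{20}\mu\Big), \tag{28}$$

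*or that $m=2$ and $\mu\ge1.12$. Then there are a periodic function of one variable satisfying Assumption 3.1 and a starting point for which the FR method with restart period $m$ violates (3).*

*Proof* By scaling, let $L=1$. On $f(x)=-x^2/2$ with $x_1=1$, the ratios $\xi_k=d_k/x_k$ of the unrestarted method satisfy

$$\xi_1=1,\qquad\xi_{k+1}=1+\xi_k(1+\mu\xi_k),\qquad x_{k+1}=(1+\mu\xi_k)x_k. \tag{29}$$

Put $X=x_m$, and let $S=\mu\xi_mX$ be the length of the $m$th step. Suppose for the moment that

$$S\ge3X+1. \tag{30}$$

Keep $f(x)=-x^2/2$ on $[1,X]$. On $[X,X+S]$, let $f'$ rise with slope $1$ from $-X$ to $X$ and fall with slope $-1$ to $0$. Let it then stay at $0$ for a length $S-3X-1$, and fall with slope $-1$ to $-1$.

The integral of $f'$ over $[X,X+S]$ is $(X^2-1)/2$. Hence $f$ and $f'$ take the same values at $X+S$ as at $1$, and $f$ extends periodically. Each cycle of the method advances by exactly one period, and $|g_k|\ge1$ for all $k$.

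It remains to check (30). For $m=2$ we have $X=1+\mu$, and (30) reads $X^3-4X-1\ge0$. This holds for $X\ge2.12$.

In general, it is enough to show that $\mu\xi_m\ge4$. Suppose that $\mu\xi_m<4$, and let $b_k=\mu\xi_k$. By (29),

$$\arctan(\sqrt\mu\,\xi_{k+1})-\arctan(\sqrt\mu\,\xi_k)=\arctan\frac{\sqrt\mu}{1+b_k}\ge\frac{\arctan\sqrt\mu}{1+b_k},$$

and $\prod_{k\le m}(1+b_k)\le\xi_{m+1}<1+20/\mu$. Summing over $k$ and using $1/y\ge1-\log y$, we find that

$$\frac\pi{2\arctan\sqrt\mu}>\sum_{k=1}^m\frac1{1+b_k}>m-\log\Big(1+\frac{20}\mu\Big).$$

This contradicts (28). ∎

Let $m^*(\mu)$ be the largest period that guarantees termination or (3) for all functions satisfying Assumption 3.1 and all starting points. Theorems 3.3 and 3.4 give

$$m^*(\mu)=\frac{\pi}{2\sqrt\mu}+O\Big(\log\frac1\mu\Big)\qquad(\mu\to0). \tag{31}$$

## 4. A numerical example

Take $L=1$ and $\mu=1.25$, one of the values for which SDFR solved the quadratic test problem in [2]. The construction of Theorem 3.4 gives $x_1=1$, $x_2=2.25$ and $x_3=11.390625$, and the function has period $10.390625$. The gradients of SDFR alternate between $-1$ and $-2.25$ for ever.

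Table 1 evaluates the bounds (27) and (28) for smaller stepsizes.

*Table 1. Restart periods under Assumption 3.1.*

| $\mu$ | Convergence guaranteed | Counter-example exists |
|---|---|---|
| $10^{-1}$ | $m\le3$ | $m\ge11$ |
| $10^{-2}$ | $m\le14$ | $m\ge24$ |
| $10^{-4}$ | $m\le156$ | $m\ge170$ |
| $10^{-6}$ | $m\le1569$ | $m\ge1588$ |

## 5. Discussion

Constant stepsizes reverse the usual comparison between the global theories of FR and PRP. By [2], PRP converges for $\eta\le1/(4L)$ without any convexity. By Theorem 2.6, a small stepsize, strong convexity, a condition number near one and a starting point near the solution do not together suffice for FR. Restarts restore convergence, and (31) gives the period that Assumption 3.1 allows.

The example of Section 2 has some limitations. The function depends on the stepsize, and we have not computed $\eta_0$ or $\varepsilon^*$. The Hessian of $f_1$ is continuous, but not Lipschitz continuous at the minimizer, and the $C^\infty$ version has to exclude a small ball. In dimension $n>2$, one can add a strongly convex quadratic in the remaining variables. Lemma 2.1 then gives divergence on an open set containing the punctured plane, but we do not obtain divergence from every point.

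Two questions about restarts also remain. For SDFR, our results do not cover $\sqrt3-1<\mu<1.12$. For convex functions, Theorem 2.6(ii) shows that the period cannot be arbitrarily long, but we do not know the analogue of (31).
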